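# The Price of Exact Complexity: Worst-Case Limits on Calculating Intrinsic Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an ε-machine has finitely many mixed states, known spectral formulae give its excess entropy, synchronization information, and transient information. We bound the worst-case cost of exactness in this regime. The largest finite mixed-state presentation of a machine with $n$ states and $k\ge2$ symbols has $\binom{n+k}{k}^{\Theta(n^2)}$ states, which is $n^{\Theta(n^2)}$ for binary processes. On explicit families, any formula for the excess entropy built from algebraic operations, exponentials, and logarithms needs $n^{\Omega(n)}$ exponentials and logarithms when $k=8$, and $k^{\Omega(n^3)}$ when $k\ge n^4$. The latter bound matches the spectral formula up to the constant in the exponent. Finally, for rational machines with finitely many mixed states, testing equality of any one of the three measures is PSPACE-complete. This holds even for binary machines that differ only by the exchange of two edge labels.

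---

A model of a complex system is useful to the extent that its consequences can be worked out. Computational mechanics supplies a canonical model, the ε-machine [1], along with measures of how the modeled process stores and transmits information [2]. The entropy rate $h_\mu$ and statistical complexity $C_\mu$ are short sums over the machine's states. The excess entropy $\mathbf E$, synchronization information $\mathbf S$, and transient information $\mathbf T$ proved much less accessible.

A closed form for $\mathbf E$ first came from pairing the ε-machine with that of the time-reversed process [3]. Crutchfield, Ellison, and Riechers then expressed all three measures through the spectrum of the mixed-state presentation (MSP), working in the case where the MSP is finite [4]. Their theory has since been developed for general nondiagonalizable dynamics [5]. Each approach passes through an auxiliary machine, and this raises three questions:

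- How large can the auxiliary machine be when it is finite?
- Could some other closed form be much shorter?
- Could an efficient algorithm dispense with formulae altogether?

The known obstacles lie mostly outside this regime. Hidden Markov models typically have infinitely many mixed states [6, 7], and recent work excludes certain compact expressions for their entropy rates [8]. A finite ε-machine can have an infinite time reversal [9]. Relative entropy is PSPACE-hard for general probabilistic automata, although it is tractable for unambiguous ones [10]. Approximating the total variation distance between hidden Markov models is #P-hard [11]. Closest to our first question is the determinization of weighted automata, where the twins property ensures termination [12] and yields a size bound of order $2^{O(n^3\log k)}$ [13].

Here we address all three questions under the hypotheses most favorable to the spectral method: the ε-machine is finite and given, and its MSP is finite too.

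An ε-machine has $n$ states and an alphabet of $k$ symbols. Its state-transition matrix $T=\sum_xT^{(x)}$ is irreducible, with stationary distribution $\pi$. It is *unifilar*, meaning that a state and a symbol determine the next state. Distinct states give distinct distributions over futures. Let $\mathcal S_t$ be the state just before symbol $X_t$, and put $H(L)=H[X_{0:L}]$ and $\mathcal H(L)=H[\mathcal S_L|X_{0:L}]$. The measures of interest are [2]:

$$
\mathbf E=\lim_{L\to\infty}[H(L)-h_\mu L],\qquad
\mathbf S=\sum_{L\ge0}\mathcal H(L),\qquad
\mathbf T=\sum_{L\ge0}[\mathbf E+h_\mu L-H(L)] .
$$

An allowed word $w$ induces the *mixed state* $\eta_w\propto\langle\pi|T^{(w)}$. These distributions are the states of the MSP. Suppose there are finitely many. Let $Q$ be the matrix of transitions among those not concentrated on a single state, and let $g(\eta)=H[X|\eta]-\sum_s\eta(s)H[X|s]$. In resolvent form, the formulae of Refs. [4, 5] read:

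$$
\begin{aligned}
\mathbf E&=\langle\delta_\pi|(I-Q)^{-1}|g\rangle,\\
\mathbf S&=\langle\delta_\pi|(I-Q)^{-1}|H[\eta]\rangle,\\
\mathbf T&=\langle\delta_\pi|(I-Q)^{-2}|g\rangle .
\end{aligned}\tag{1}
$$

How big is $Q$? Tracking the set of possible states suggests $2^n$, and tracking permutations of the states suggests $n!$. The true worst case is far larger.

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that the following holds for all $k\ge2$ and all $n$ above an absolute threshold. Among ε-machines with at most $n$ states, at most $k$ symbols, and a finite MSP, the largest number of mixed states lies between*

$$
\binom{n+k}{k}^{\gamma n^2}\quad\text{and}\quad\binom{n+k}{k}^{3n^2}.
$$

*On the same class, the largest number of reverse-time causal states obeys the same bounds.*

Both known routes to $\mathbf E$ therefore meet the same growth. This alone does not exclude a short formula, since a long sum can collapse, for instance into the logarithm of one determinant. So we allow every such rearrangement.

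Consider machines whose transition probabilities depend on real parameters. A *closed form* for $\mathbf E$ is a finite list of analytic functions on an open ball of parameters, ending with $\mathbf E$. Each entry is a constant, a parameter, algebraic over the preceding entries, or the exponential or logarithm of a preceding entry. The *cost* is the number of exponentials and logarithms. Thus arithmetic, determinants, eigenvalues, and projection operators are free, for matrices of any size.

**Theorem 2.** *For all sufficiently large $n$ there are affinely parametrized families of ε-machines, with at most $n$ states and finite MSPs, on which every closed form for $\mathbf E$ has cost at least:*

*(a) $n^{\Omega(n)}$, using $k=8$ symbols;*

*(b) $k^{\Omega(n^3)}$, using any number $k\ge n^4$ of symbols.*

Equation (1) uses at most $k$ logarithms per mixed state, plus $nk$ more. Since $\binom{n+k}{k}\le(k+1)^n$, its cost is $k^{O(n^3)}$. For $k\ge n^4$, then, its worst-case cost is within a fixed power of the best possible.

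The third question concerns algorithms. With rational transition probabilities, $h_\mu$ and $C_\mu$ can be evaluated to $b$ bits in polynomial time. Their equality for two machines can also be tested in polynomial time, by rewriting the logarithms over a coprime base [14]. The other three measures behave differently.

**Theorem 3.** *Let $F$ be any one of $\mathbf E$, $\mathbf S$, and $\mathbf T$. Consider ε-machines with rational transition probabilities, written in binary, and finite MSPs.*

*(a) Deciding whether two such machines have the same $F$ is PSPACE-complete.*

*(b) Computing $F$ to within $2^{-b}$, with $b$ given in unary, is #P-hard.*

*Both hardness statements hold for binary machines whose edge probabilities are all $1/2$ or $1$. In (a), the second machine can be required to arise from the first by exchanging the labels on the two edges that leave one state.*

The two machines in our reduction share $T$, $h_\mu$, $C_\mu$, and their power spectrum. What separates them is whether a list of finite automata accepts a common word, a problem that Kozen proved PSPACE-complete [15]. If there is no such word, their entire curves $H(L)$ and $\mathcal H(L)$ coincide. If there is one, exchanging the labels strictly increases all three measures.

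Some remarks on scope are in order. These are worst-case results, and Eq. (1) remains efficient whenever the MSP is small. They concern exact or high-precision answers and leave coarse estimation open. Theorem 2 treats only $\mathbf E$. For a fixed alphabet it also leaves a gap between $n^{\Omega(n)}$ and $n^{O(n^2)}$. Within these limits, the results separate the measures that can be read directly from an ε-machine from those that depend on an observer's changing uncertainty about its state. Unless P = PSPACE, no choice of presentation makes exact comparison of $\mathbf E$, $\mathbf S$, or $\mathbf T$ as easy as that of $h_\mu$ or $C_\mu$.

[1] J. P. Crutchfield and K. Young, *Phys. Rev. Lett.* 63, 105 (1989).

[2] J. P. Crutchfield and D. P. Feldman, *Chaos* 13, 25 (2003).

[3] J. P. Crutchfield, C. J. Ellison, and J. R. Mahoney, *Phys. Rev. Lett.* 103, 094101 (2009).

[4] J. P. Crutchfield, C. J. Ellison, and P. M. Riechers, "Exact complexity: The spectral decomposition of intrinsic computation," arXiv:1309.3792.

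[5] P. M. Riechers and J. P. Crutchfield, "Spectral simplicity of apparent complexity," Parts I and II, arXiv:1705.08042 and 1706.00883.

[6] D. Blackwell, *Trans. First Prague Conf. on Information Theory*, 13 (1957).

[7] A. M. Jurgens and J. P. Crutchfield, "Shannon entropy rate of hidden Markov processes," arXiv:2008.12886.

[8] S. Watanabe, "Local incompatibility of entropy rates for hidden Markov models under embeddings," arXiv:2612.30651. See also Mergen's differential-transcendence result, discussed there.

[9] C. J. Ellison, J. R. Mahoney, R. G. James, J. P. Crutchfield, and J. Reichardt, *Chaos* 21, 037107 (2011).

[10] C. Cortes, M. Mohri, A. Rastogi, and M. Riley, *Int. J. Found. Comput. Sci.* 19, 219 (2008).

[11] S. Kiefer, "On computing the total variation distance of hidden Markov models," *Proc. ICALP* (2018).

[12] C. Choffrut, *Theor. Comput. Sci.* 5, 325 (1977); M. Mohri, *Comput. Linguist.* 23, 269 (1997).

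[13] A. L. Buchsbaum, R. Giancarlo, and J. R. Westbrook, *SIAM J. Comput.* 30, 1502 (2000).

[14] E. Bach, J. Driscoll, and J. Shallit, *J. Algorithms* 15, 199 (1993).

[15] D. Kozen, "Lower bounds for natural proof systems," *Proc. 18th FOCS*, 254 (1977).

## Supplementary Materials

Sections A and B prove the upper and lower bounds of Theorem 1. Section C reuses the machine of Sec. B to prove Theorem 2. Sections D and E prove Theorem 3.

Throughout, $P_s(w)$ is the probability of emitting $w$ from state $s$. When it is positive, $s\cdot w$ is the state reached. We put $a_s(w)=\pi_sP_s(w)$, so that $\Pr(w)=\sum_sa_s(w)$.

### A. The Twins Property, a test for finitely many mixed states

A unifilar presentation has the *twins property* if $s\cdot w=s$ and $s'\cdot w=s'$ together imply $P_s(w)=P_{s'}(w)$. The property and the cycle-deletion argument below come from Refs. [12, 13]. We sharpen the count by keeping only edge multiplicities.

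For an allowed word $w$, let $s_0$ be the first state, in a fixed order, that can emit it. The *record* of $w$ lists the pair

$$\bigl(s\cdot w,\;P_s(w)/P_{s_0}(w)\bigr)$$

for each $s$ that can emit $w$, and a blank for each other $s$. It determines $\eta_w$ and $\Pr(\mathcal S_0|w)$. Together with a symbol $x$, it determines the record of $wx$.

**Lemma 1.** *An irreducible unifilar presentation has a finite MSP if and only if it has the twins property. In that case there are at most $\binom{n+k}{k}^{3n^2}$ records. Each ratio in a record is a quotient of two products of fewer than $n^2$ transition probabilities.*

*Proof.* Suppose $w$ fixes $s$ and $s'$. Any state that reaches $s$ under repetitions of $w$ does so within $n$ repetitions. For $j\ge n$, the $s$-component of $\langle\pi|T^{(w^j)}$ is therefore a positive constant times $P_s(w)^j$. The same holds for $s'$. If $P_s(w)\ne P_{s'}(w)$, there are infinitely many mixed states $\eta_{w^j}$.

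Conversely, assume the twins property and follow the pair $(s,s_0)$ along $w$. Whenever a pair of states recurs, delete the intervening symbols. This preserves $P_s/P_{s_0}$. Eventually no pair recurs. The path then has fewer than $n^2$ steps, and each coordinate visits any given state at most $n$ times.

Put $B=\binom{n+k}{k}$. For each coordinate and each state, there are at most $B$ possibilities for the multiset of symbols emitted there. Hence the ratio takes at most $B^{2n}$ values. Since $B\ge n+1$, the number of records is at most $(1+nB^{2n})^n\le B^{3n^2}$. ∎

By martingale convergence, $\Pr(\mathcal S_0|X_{0:\infty})$ almost surely lies in the finite set of distributions $\Pr(\mathcal S_0|w)$. Past and future are independent given $\mathcal S_0$, so this distribution determines the reverse-time causal state. Both upper bounds in Theorem 1 follow.

### B. Two-Ring Machine: Mixed-State Growth in a Small Generator

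Picture a token on each possible initial state, moved by the observed word and weighted by $a_s(w)$. We send $m$ tokens, one at a time, for $m$ laps around a track of length $m$, where they acquire independently chosen weights. The waiting tokens limit the number of laps, which keeps the MSP finite.

Fix $m\ge2$ and $k\ge7$. The $5m+1$ states form an input ring $I_j$ and an output ring $O_j$, with $j$ taken modulo $2m$, and a track $A_0,\dots,A_m$. There are $k-5$ *data symbols* and five control symbols. The allowed transitions are:

| Symbol | On the rings | On the track |
|---|---|---|
| data $x$ | fixes every state | $A_{j-1}\to A_j$ for $1\le j\le m$ |
| $\mathtt r$ | $I_j\to I_{j+1}$ and $O_j\to O_{j+1}$ | none |
| $\mathtt b$ | as $\mathtt r$, but only for $j\ne0$ | $A_m\to A_0$ |
| $\mathtt t$ | $I_0\to A_0$; fixes $I_j$ and $O_j$ for $j\ne0$ | $A_m\to O_0$ |
| $\mathtt y$ | fixes every $I_j$ | none |
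| $\mathtt z$ | sends every state to $I_0$ | none |

At each ring state, data symbol $x$ has probability $q_x>0$, with $\sum_xq_x=1/2$. Each allowed symbol among $\mathtt r,\mathtt b,\mathtt t,\mathtt y$ has probability $1/10$, and $\mathtt z$ takes the remainder. At $A_{j-1}$, data symbol $x$ has probability $\theta_{j,x}>0$, with $\sum_x\theta_{j,x}=1$. At $A_m$, the two symbols are equally likely. Note that $T$ and $\pi$ do not depend on $q$ or $\theta$.

The presentation is irreducible and unifilar. The symbols $\mathtt y$ and $\mathtt r$ distinguish its three parts. The words $\mathtt r^i\mathtt b$ distinguish ring positions, and $A_j$ allows exactly $m-j$ consecutive data symbols. So it is an ε-machine.

To verify the twins property, let a nonempty word fix two distinct states. The word contains no $\mathtt z$, which would merge them. Without $\mathtt z$, paths move only from input ring to track to output ring. Each closed path thus stays within one part, and there are three cases.

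- If both paths lie on rings, they assign the same probability to every symbol.
- If both lie on the track, they advance together until the leader reaches $A_m$. No symbol is then allowed for both, a contradiction.
- If exactly one lies on the track, the word consists of data symbols and at least one $\mathtt b$. The other path must then circle its ring by $\mathtt b$ alone, which is blocked at position $0$.

Hence the MSP is finite for every $q$ and $\theta$.

Now choose length-$m$ data words $d_{i\ell}$ for $1\le i,\ell\le m$, and form

$$
w=\mathtt y\,\mathtt b^m\mathtt r^{m-1}\rho_1\cdots\rho_m,\qquad
\rho_i=\mathtt t\,d_{i1}\,\mathtt b\,d_{i2}\,\mathtt b\cdots\mathtt b\,d_{im}\,\mathtt t\,\mathtt r^m .\tag{B1}
$$

Exactly the tokens that start at $I_1,\dots,I_m$ survive the prefix $\mathtt y\,\mathtt b^m\mathtt r^{m-1}$. Number them $1,\dots,m$.

By induction, round $\rho_i$ begins with tokens $i,\dots,m$ at $I_0,\dots,I_{m-i}$ and tokens $1,\dots,i-1$ at $O_{m-i+2},\dots,O_m$. Indeed, during the round token $i$ makes $m$ laps and exits to $O_0$. The other tokens start at positions in $\{1,\dots,m\}$ and advance $m-1$ steps, so none meets position $0$. The final $\mathtt r^m$ produces the arrangement for the next round. After the last round, token $i$ is at $O_i$.

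Let $\mathbf c_i(j,x)$ count the laps of round $i$ whose $j$th symbol is $x$. Abbreviate

$$\theta^{\mathbf c}=\prod_{j,x}\theta_{j,x}^{\mathbf c(j,x)},\qquad q^{\mathbf c}=\prod_{j,x}q_x^{\mathbf c(j,x)}.$$

The control symbols contribute the same positive factor $C$ to every token, so

$$
a_{I_i}(w)=C\,\pi_{I_i}\,\theta^{\mathbf c_i}\prod_{i'\ne i}q^{\mathbf c_{i'}} .\tag{B2}
$$

Take $q$ uniform. Assign a different prime to each pair $(j,x)$, and let $\theta_{j,x}$ be that prime normalized over $x$. Then $\theta^{\mathbf c}$ determines $\mathbf c$. Each $\mathbf c_i$ has $\binom{m+k-6}{m}^m$ possible values. Fixing $\mathbf c_1$ and varying the others gives

$$
\binom{m+k-6}{m}^{m(m-1)}\tag{B3}
$$

distinct normalized weight vectors.

These vectors can be read off in either direction of time. Forward, we have

$$\Pr(\mathtt r^j\mathtt t\,|\,w)=10^{-j-1}\bigl(1-\eta_w(O_{-j})\bigr),$$

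so different vectors give different predictions.

Backward, consider futures that begin with $w\mathtt z$, an event of positive probability. The symbol $\mathtt z$ is equally likely from $O_1,\dots,O_m$ and merges them. Given any such future, the distribution of $\mathcal S_0$ is therefore proportional to (B2). The immediate past $\mathtt z\mathtt r^i$ has positive probability given $\mathcal S_0=I_i$ and is impossible given any other state. Different vectors thus give different reverse-time causal states.

For integers $1\le a\le b$,

$$a\ln(1+b/a)\le\ln\tbinom{a+b}{a}\le a\ln\bigl(e(1+b/a)\bigr).$$

Changing $a$ and $b$ by bounded factors therefore changes this logarithm by a bounded factor. With $m=\lfloor(n-1)/5\rfloor$ and $k-6\ge k/7$, the count (B3) is $\binom{n+k}{k}^{\Omega(n^2)}$.

It remains to treat $2\le k\le6$. Encode the seven-symbol machine with the binary codewords $0,10,\dots,1^60$, replacing each state by its code tree. The result is irreducible and unifilar, with at most $7(5m+1)$ states.

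Every closed path in it emits a $0$, and every $0$ leads to an original state. After a cyclic shift, a word fixing two states is thus the code of a word fixing two original states. So the twins property persists. Merging equivalent states gives an ε-machine whose mixed states are images of a finite set.

Finally, the stationary probability of $0$ followed by the code of a word $v$ is a constant times $\Pr(v)$. All the forward and backward distinctions above therefore survive. This gives $(m+1)^{m(m-1)}=n^{\Omega(n^2)}$ states of each kind and completes Theorem 1. ∎

### C. Counting Logarithms in the Excess Entropy

We first turn cost into a question of linear independence, using a transcendence-degree argument in the tradition of Liouville and Ostrowski [A1]. Let $\mathbb K$ be the field of complex rational functions of the parameters.

**Lemma 2.** *Let $f_1,\dots,f_r$ be pairwise nonproportional irreducible polynomials, and let $R_0,\dots,R_r\in\mathbb K$. Every closed form for $F=R_0+\sum_{i=1}^rR_i\log f_i$ has cost at least $D=\dim_{\mathbb C}\operatorname{span}(R_1,\dots,R_r)$.*

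*Proof.* The entries of a closed form generate a field over $\mathbb K$ whose transcendence degree is at most the cost. This field is closed under partial differentiation, since adjoining an algebraic element, an exponential, or a logarithm preserves that property.

The functions $\log f_i$ are algebraically independent over $\mathbb K$. Indeed, continuation around a generic point of $f_i=0$ adds $2\pi\sqrt{-1}$ to $\log f_i$ and fixes the others. A polynomial relation would then hold on a whole translate of $2\pi\sqrt{-1}\,\mathbb Z^r$, and so would be trivial.

Each derivative $\partial^\alpha F$ equals $\sum_i(\partial^\alpha R_i)\log f_i$ plus an element of $\mathbb K$. The matrix $(\partial^\alpha R_i)_{\alpha,i}$ has rank $D$ at any point where the $R_i$ are regular, because Taylor series determine rational functions. Hence $D$ derivatives of $F$ are affine forms in the logarithms with $\mathbb K$-independent linear parts. These derivatives are algebraically independent. ∎

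Return to the two-ring machine, with $m=\lfloor(n-1)/5\rfloor$ and $k\ge8$. Name three of its data symbols $x_0$, $x_1$, and $x_*$. We use two families.

- **Family (a).** Here $k=8$ and $q$ is uniform. Set $\theta_{j,x_0}=1/2$. The parameters are $\theta_j=\theta_{j,x_1}$, and $x_*$ takes the remaining probability $1/2-\theta_j$.
- **Family (b).** Here $k\ge n^4$ and $\theta$ is uniform. Set $q_{x_0}=1/4$. The parameters are the $q_x$ with $x\ne x_0,x_*$, and $q_{x_*}$ is $1/4$ minus their sum.

In both families, each transition probability is a parameter or an affine function with positive constant term.

Unifilarity gives $H(L)=C_\mu+h_\mu L-H[\mathcal S_0|X_{0:L}]$. The conditional distribution of $\mathcal S_0$ stops changing at the first $\mathtt z$. Let $\mathcal Z$ be the set of allowed words that end at their first $\mathtt z$. Then

$$
\mathbf E=C_\mu+\sum_{v\in\mathcal Z}\sum_sa_s(v)\log_2\frac{a_s(v)}{\Pr(v)},\tag{C1}
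$$

where $C_\mu$ is constant.

The proof of Lemma 1 counts patterns of exponents, so there are finitely many records even when they are viewed as functions of the parameters. They form a finite Markov chain with transition probabilities in $\mathbb K$. The probability of each record at the first $\mathtt z$ also lies in $\mathbb K$.

Grouping (C1) by record and factoring puts $\mathbf E$ in the form of Lemma 2. If an irreducible polynomial $f$ divides no transition probability, the coefficient of $\log_2f$ is

$$
R_f=-\sum_{v\in\mathcal Z}\operatorname{ord}_f\bigl(\Pr(v)\bigr)\Pr(v),\tag{C2}
$$

where $\operatorname{ord}_f$ is the multiplicity of the factor $f$.

This series converges absolutely and uniformly on a small complex polydisc about the origin. To see this, note that the multiplicity is at most $|v|$. Also, the matrix obtained by summing the absolute values of the non-$\mathtt z$ transitions is close to the constant matrix $T-T^{(\mathtt z)}$, whose spectral radius is below one.

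Single out a parameter $\xi$. Order monomials lexicographically, comparing exponents of $\xi$ first. The least monomial of every $\Pr(v)$ has a positive coefficient, since this property holds for transition probabilities and is preserved by sums and products.

Suppose some word $w$ of the form (B1) gives

$$
f=\Pr(w\mathtt z)=\alpha M+\xi G,\tag{C3}
$$

where $\alpha>0$, $M\ne1$ is a monomial, $G$ is a nonzero polynomial coprime to $M$, and neither involves $\xi$. Then $f$ is irreducible, being linear in $\xi$ with coprime coefficients. It vanishes at the origin and is not a monomial, so it divides no transition probability.

The least monomial of $f$ is $M$. Every nonzero multiple of $f$ has least monomial at least $M$, and the term $v=w\mathtt z$ in (C2) attains it. Positivity rules out cancellation, so the least monomial of $R_f$ is exactly $M$. Coefficients $R_f$ with different $M$ are therefore linearly independent. It remains to count the monomials $M$ that occur.

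In family (a), take $\xi=\theta_1$. Let round 1 use $x_1$ once, at position 1. Let every other round use $x_1$ exactly $\nu_j$ times at position $j$, where $\nu_1=0$ and $\nu_2,\dots,\nu_m\in\{0,\dots,m\}$ are not all zero. Fill all other data slots with $x_0$. By (B2), Eq. (C3) holds with $M=\prod_j\theta_j^{\nu_j}$ and constant $G$. The cost is at least

$$(m+1)^{m-1}-1=n^{\Omega(n)}.$$

In family (b), take $\xi=q_{x_1}$. Let round 1 use $x_1$ once and $x_0$ otherwise. Give the remaining rounds disjoint sets of $h=\lfloor(k-8)/m\rfloor$ data symbols, avoiding $x_0$, $x_1$, and $x_*$. Round $i$ uses any multiset of $m^2$ symbols from its own set. With $M_i=q^{\mathbf c_i}$, Eq. (B2) gives

$$
M=\prod_{i=2}^mM_i,\qquad G=\sum_{i=2}^m\alpha_i\,M/M_i,\qquad\alpha_i>0 .
$$

A variable in $M_i$ is absent from the $i$th term of $G$, so $M$ and $G$ are coprime. For large $n$ we have $h/m^2\ge k^{1/4}$. The cost is therefore at least

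$$
\binom{m^2+h-1}{m^2}^{m-1}\ge\Bigl(\frac h{m^2}\Bigr)^{m^2(m-1)}=k^{\Omega(n^3)} .
$$

This proves Theorem 2. ∎

### D. Parity Processes: Intrinsic Computation and Automata Intersection

Deciding whether a list of deterministic finite automata over $\{0,1\}$ accepts a common word is PSPACE-complete [15]. Recode their inputs by $0\mapsto0$ and $1\mapsto10$, and append $110$. This gives polynomial-size automata for languages

$$\mathcal L_1,\dots,\mathcal L_m\subseteq\{0,10\}^*110 .$$

Repeat automata if necessary so that $N=m+5$ equals $2^d$ for some $d\ge3$. Put $K=m+2$ and $\mathcal L=\bigcap_i\mathcal L_i$.

#### 1. The two machines

For a bit string $v$, let $\bar v$ be $v$ with a $0$ inserted after each bit. For $j\in\{0,1\}$, process $j$ is the stationary concatenation of independent blocks

$$
\bar a\;\bar\beta\;1110\;u\;\bar e\;11110\;\bar c .
$$

The address $a\in\{0,\dots,N-1\}$ consists of $d$ fair bits. The bit $\beta$ and the $K$ bits $e=e_1\cdots e_K$ are also fair. The word $u$ is made by flipping a fair coin until $11$ appears and then appending $0$, so $p(u)=2^{1-|u|}$. These choices are independent. The last bit is

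$$
c=\begin{cases}
e_1\oplus\cdots\oplus e_K\oplus j & a=0,\\
e_a\cdot[u\in\mathcal L_a] & 1\le a\le m,\\
e_a\oplus\beta & a=m+1,\ m+2,\\
0 & a=N-2,\\
1 & a=N-1 .
\end{cases}
$$

The mean block length is $Z=2d+2K+20$. The word $01110$ occurs only at the first fixed marker, and $1111$ occurs only at the second.

A state of machine $\mathcal M_j$ is a *position* in the block together with a *residual*. There is one position per symbol outside $u$. Inside $u$ there are three, recording its number of trailing $1$s. The residual is the function that gives $c$ from the block's remaining choices. It is discarded once $c$ is emitted.

This machine is irreducible and unifilar, with edge probabilities $1/2$ and $1$. The shortest block visits each position exactly once. So the length of the shortest allowed future containing $1111$ identifies the position. At a given position, different residuals give different futures. Thus $\mathcal M_j$ is an ε-machine.

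It can be built in polynomial time. One stores the position, $a$, $\beta$, the state of the one automaton addressed, and one more bit, and then merges equivalent states.

It also has the twins property. Two paths that emit $1111$ reach the same position, and two symbols later they have merged or one has died. Two distinct closed paths with a common label must therefore stay within $u$, where every symbol on a cycle has probability $1/2$. So the MSP is finite.

Now compare $\mathcal M_0$ with $\mathcal M_1$. Take two partial blocks at the same position, before $e_1$ is emitted. If both or neither are compatible with $a=0$, changing $j$ changes their residuals in the same way. If exactly one is compatible, their residuals differ for either $j$, since only $a=0$ leads to dependence on all $K$ bits. This gives a bijection between the two machines' states before $e_1$. After $e_1$, the residuals that occur are the same in both machines.

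Under this identification, $\mathcal M_1$ is $\mathcal M_0$ with the outgoing labels exchanged at the one state that emits $e_1$ when $a=0$. In particular, the machines share $T$, $h_\mu$, and $C_\mu$.

They also share the joint law of the symbols at any $K$ times, and hence the power spectrum. Indeed, in each block with $a=0$ whose $c$ is observed, some $e_i$ is unobserved. Complementing the first such bit carries one law to the other.

#### 2. Entropy differences

Write $\Delta$ for the value in process 1 minus the value in process 0. Let $\tau\ge0$ be the first time at which a bit $e_1$ is emitted, and put $V=X_{0:\tau}$. From here on, $a,\beta,u,e,c$ refer to the block containing $\tau$. The bits $e$ are independent of $(V,a,\beta,u)$. Define

$$\delta(v)=\Delta H[c\,|\,V=v,\ e].$$

**Lemma 3.** *For every $L\ge0$,*

$$
\Delta H(L)=\sum_{|v|+2K+6\le L}\Pr(V=v)\,\delta(v),\tag{D1}
$$

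$$
\Delta H[X_{0:L},\mathcal S_L]=\sum_{|v|+2K-1\le L}\Pr(V=v)\,\delta(v).\tag{D2}
$$

*Proof.* Couple the processes by giving them the same random choices, with one exception. If time $0$ falls in the preceding block and that block has address $0$, complement its first $e$-bit. That bit lies at a negative time. Under this coupling, $V$ and the states at times $0,\dots,\tau$ agree.

The bit $c$ is emitted at time $\tau+2K+5$. Also, $\tau+2K$ is the first time, at least $2K$, at which $1111$ begins. So the window $X_{0:L}$ reveals whether it contains $c$, and if it does, it reveals $\tau$.

Windows that do not contain $c$ agree under the coupling. A window that contains $c$ is equivalent to $(V,e,c)$ followed by a continuation from a known state. The continuation's entropy is its expected number of coin flips, which does not depend on $j$. The chain rule gives (D1).

For (D2), note that the window and the position of $\mathcal S_L$ together locate every $e_1$ in the window. So we may treat three cases separately.

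If $L\le\tau$, the pairs $(X_{0:L},\mathcal S_L)$ agree under the coupling.

If $\tau<L\le\tau+2K-2$, the window contains $e_1,\dots,e_i$ for some $1\le i<K$. Condition on $V$ and these bits. The probabilities of the two constant residuals do not depend on $j$. The probabilities of the nonconstant residuals depend on $(e_1,\dots,e_i,j)$ only through $e_1\oplus\cdots\oplus e_i\oplus j$, which is a fair bit for either $j$. Entropy is a sum over states, so its average is the same in both processes.

If $L\ge\tau+2K-1$, the pair is equivalent to $(V,e,c)$ and a possibly empty continuation, as before. This case gives (D2). ∎

#### 3. Detecting a common word

Let $H_2$ be the binary entropy function, and put $e_0=e_1\oplus\cdots\oplus e_K\oplus j$. The definition of $c$ gives

$$\Pr(c=1\,|\,V=v,e)=x+\sum_{i=0}^K\gamma_ie_i,$$

where $x$ and the $\gamma_i$ depend only on $v$. Explicitly, with all probabilities conditioned on $V=v$,

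$$
\gamma_i=\begin{cases}
\Pr(a=0) & i=0,\\
\Pr(a=i,\ u\in\mathcal L_i) & 1\le i\le m,\\
\Pr(a=i,\ \beta=0)-\Pr(a=i,\ \beta=1) & i=m+1,\ m+2 .
\end{cases}
$$

Process 0 averages over strings $e_0\cdots e_K$ of even parity, and process 1 over those of odd parity. Therefore

$$
\delta(v)=-2^{-K}\sum_{e_0,\dots,e_K}(-1)^{e_0+\cdots+e_K}\,H_2\Bigl(x+\sum_i\gamma_ie_i\Bigr).\tag{D3}
$$

Splitting a cube by parity to form a finite difference goes back to Prouhet [A2]. The useful feature is that (D3) vanishes whenever any one $\gamma_i$ does.

The bits of $a$ and $\beta$ lie at fixed offsets before the first marker, so $v$ reveals which of them it contains. If it does not contain $\beta$, then $\beta$ is still fair and independent of $a$, and $\gamma_{m+1}=0$. If it contains a bit of $a$, then at least $N/2\ge4$ addresses are excluded. One of them lies in $\{0,\dots,K\}$, and its $\gamma_i$ is zero.

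Only two forms of $v$ remain:

$$v=\beta\,01110\,u\qquad\text{and}\qquad v=0\,\beta\,01110\,u .$$

For these, $a$ is uniform while $\beta$ and $u$ are known. If $u\notin\mathcal L$, some $\gamma_i$ is zero. If $u\in\mathcal L$, replace $e_{m+1}$ and $e_{m+2}$ by their sums with $\beta$ modulo 2. This preserves the signs in (D3) and gives $\delta(v)=\kappa$, where

$$
\kappa=-2^{-K}\sum_{i=0}^{K+1}(-1)^i\binom{K+1}{i}H_2\Bigl(\frac{i+1}{N}\Bigr).
$$

The order $K+1=N-2$ is even. By the mean value theorem for finite differences, there is a $\zeta\in(0,1)$ with

$$
\kappa=\frac{(K-1)!\,\bigl(\zeta^{-K}+(1-\zeta)^{-K}\bigr)}{2^KN^{K+1}\ln2}\ \ge\ 2^{-K}N^{-K-1}.
$$

For a given $u$, each of the two forms of $v$ has probability $p(u)/Z$ after summing over $\beta$. Their lengths are $|u|+6$ and $|u|+7$.

Now $\Delta\mathbf E$ is the limit of (D1). The difference $\Delta\mathcal H(L)$ is (D2) minus (D1), so each $v$ contributes to $\Delta\mathbf S$ at seven values of $L$. In $\Delta\mathbf T=\sum_{L\ge0}[\Delta\mathbf E-\Delta H(L)]$, each $v$ contributes $|v|+2K+6$ times. Altogether,

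$$
\begin{aligned}
\Delta\mathbf E&=\frac{2\kappa}{Z}\sum_{u\in\mathcal L}p(u),\\
\Delta\mathbf S&=7\,\Delta\mathbf E,\\
\Delta\mathbf T&=\frac{\kappa}{Z}\sum_{u\in\mathcal L}\bigl(2|u|+4K+25\bigr)\,p(u).
\end{aligned}\tag{D4}
$$

Each difference is zero if $\mathcal L$ is empty and positive otherwise. This proves the hardness in Theorem 3(a).

For part (b), recall that counting the satisfying assignments of a formula in conjunctive normal form is #P-complete [A3]. Encode an assignment to $\nu$ variables by $\nu$ pieces, each $010$ or $100$, followed by $110$. Let $\mathcal L_i$ consist of the encodings that satisfy clause $i$. It has an automaton with $O(\nu)$ states.

All encodings have length $3\nu+3$. Each line of (D4) is therefore the number of satisfying assignments times an explicit positive constant. That constant is at least $2^{-\mathrm{poly}(\nu,m)}$ and can be evaluated to polynomially many bits in polynomial time. Two evaluations of $F$ to polynomially many bits then give the count by rounding. ∎

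### E. Exact Comparison in Polynomial Space

It remains to place the equality test in PSPACE. A one-state machine has $\mathbf E=\mathbf S=\mathbf T=0$, so assume $n\ge2$.

Every finite ε-machine satisfies $\mathcal H(L)\to0$ [A4]. When the MSP is finite, the mixed states indexing $Q$ have entropies bounded away from zero, and all are reachable from $\pi$. Hence $Q^L\to0$. The average mixed state is $\pi$ at every time, so

$$
H(L)-H(L-1)-h_\mu=\langle\delta_\pi|Q^{L-1}|g\rangle,\qquad
\mathcal H(L)=\langle\delta_\pi|Q^L|H[\eta]\rangle .
$$

Summing these gives Eq. (1).

By Lemma 1, every mixed state is a rational vector of polynomial bit length. Whether a given vector is reachable from $\pi$ can thus be decided in polynomial space, by Savitch's theorem. Index $Q$ by all bit strings of a suitable polynomial length. Use zero rows and columns for strings that are not the canonical encoding of one of its mixed states. The matrix has exponential size, and each entry is computable in polynomial space.

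Each entry of $|g\rangle$ and $|H[\eta]\rangle$ is a sum of polynomially many terms $r\log_2r'$, with $r$ and $r'$ rationals of polynomial bit length. Factoring the $r'$ gives

$$F=\sum_pF_p\log_2p,$$

where $p$ ranges over primes of polynomial bit length. The rational number $F_p$ is obtained from Eq. (1) by replacing each entry of the ket with its coefficient of $\log_2p$. Logarithms of primes are linearly independent over $\mathbb Q$. Two machines therefore have the same $F$ exactly when all their $F_p$ agree.

Products and inverses of rational matrices can be computed in space polylogarithmic in the input length [A5]. Apply such an algorithm to the exponentially large matrices above, recomputing each input bit when it is needed. This compares the two values of $F_p$ in polynomial space. Running through the primes one at a time reuses that space and completes Theorem 3. ∎
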